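# The Lasso Supports Accessible Beyond Half the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sepehri and Harris [17] counted the faces of a polytope to show that the lasso [19] cannot select a typical signed model of size $\kappa n$, whatever the response, if $\kappa>1/2$ and $p/n$ is large. We determine how far this obstruction extends when signs are ignored or errors are allowed. We consider all designs with unique lasso solutions, and let $n\to\infty$ with $2n\le p\le\exp(n^{1/5})$. The largest size at which some design makes almost every support accessible is $n/2+\Theta(n/\log(p/n))$. For $\kappa_0n\le k\le n$, where $\kappa_0<1$ is an absolute constant, the smallest achievable Hamming distance from a typical signed model of size $k$ to an accessible model is $k-n/2-\Theta(n/\log(p/n))$. The impossibility statements follow from face counting. Our contribution is a construction that matches them.

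**Contents**

1. Introduction
2. Geometry of accessible supports
3. Bounding the size of accessible supports
4. Constructing the design
5. Accessibility beyond half the sample size
6. Discussion

## 1. Introduction

The lasso [19] is used to choose variables as well as to estimate their coefficients. When the number of variables $p$ exceeds the number of observations $n$, the design alone rules out many choices, since no response leads to them. Sepehri and Harris [17] call the remaining signed models *accessible*.

Their Theorem 4.1 concerns a signed model of size $(\kappa+o(1))n$, with $\kappa>1/2$ and $p/n\to\rho>\kappa/(\kappa-\frac12)$. With high probability this model is inaccessible. By their Corollary 4.1, so is every model within Hamming distance $\epsilon n/\log n$ of it. These results are stated for iid symmetric entries, but the proofs are counting arguments and apply to any fixed design with a uniformly random model.

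We ask how far such design-independent statements can be strengthened. Two natural strengthenings are to exclude the right variables *with any signs*, and to enlarge the Hamming ball. For $2n\le p\le\exp(n^{1/5})$, we find the limit of the first, up to the constant in its second-order term. We do the same for the second when the model size lies between $\kappa_0n$ and $n$, for an absolute constant $\kappa_0<1$. One consequence is that, as $\kappa\downarrow1/2$, the ratio $\rho$ needed to exclude a typical support under every design is
$$\exp\Big(\Theta\Big(\frac1{\kappa-1/2}\Big)\Big).$$
A ratio of order $1/(\kappa-\frac12)$ already excludes a typical signed model.

To fix notation, let $X_0\in\mathbb R^{n\times p}$ and $\lambda>0$, and consider
$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X_0\beta\|^2+\lambda\|\beta\|_1. \tag{1.1}$$
As in [17], we require the solution to be unique for every $y$, and we reserve the word *design* for matrices with this property. Write $X=(X_0,-X_0)$, and let $\mathcal{CH}(X)$ be the convex hull of its columns.

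A *signed model* $S$ is a set of pairs $(i,\sigma_i)$ with distinct indices $i\le p$ and signs $\sigma_i=\pm1$. Its *support* is its set of indices. The model is *accessible* if, for some $y$, it lists the nonzero coordinates of the solution of (1.1) and their signs. A set of variables is an *accessible support* if it is the support of an accessible model. Put
$$\operatorname{dist}(S)=\min\{|S\triangle T|:\ T\text{ is accessible}\},\qquad L=\log(p/n).$$
Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2. Geometry of accessible supports

Accessibility depends only on the row space of the design. The following facts are known [6, 16, 17, 20].

**Lemma 2.1 (Accessibility and Uniqueness).** *Let $\mathcal C$ be the intersection of the row space of $X_0$ with $[-1,1]^p$. Then $X_0$ is a design if and only if, for each $f\in\mathcal C$, the columns with $|f_i|=1$ are linearly independent. In that case, $S$ is accessible if and only if some $f\in\mathcal C$ has $f_i=\sigma_i$ for all $(i,\sigma_i)\in S$.*

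*Proof.* By the KKT conditions, $\beta$ solves (1.1) exactly when $f=X_0^T(y-X_0\beta)/\lambda$ lies in $\mathcal C$ and $f_i=\operatorname{sgn}\beta_i$ whenever $\beta_i\ne0$. Conversely, given $f=X_0^Tu\in\mathcal C$, any $\beta$ satisfying this sign condition solves (1.1) for $y=X_0\beta+\lambda u$. This proves the second assertion.

If the columns with $|f_i|=1$ are dependent, take $\beta$ nonzero on all of them. A small perturbation along a dependence gives a second solution. If these columns are always independent, then the fit, which is unique, determines $f$ and hence $\beta$. ∎

In particular, subsets of accessible models are accessible, and the same holds for supports.

We will construct a row space first and a matrix afterwards. Say that a subspace $\mathcal W\subset\mathbb R^p$ *exposes* a signed model $S$ with support $U$ if

* some $f\in\mathcal W$ has $f_i=\sigma_i$ on $U$ and $|f_i|<1$ off $U$, and
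* the restriction map $\mathcal W\to\mathbb R^U$ is onto.

**Lemma 2.2 (From Subspaces to Designs).** *If $n\ge2$ and $\dim\mathcal W\le n-1$, there is an $n\times p$ design with columns of unit length for which every model exposed by $\mathcal W$ is accessible.*

*Proof.* Take $n-1$ rows spanning $\mathcal W$, scaled so that all columns have length less than one. Add a row that brings these lengths to one, and call the columns $x_i$.

For an exposed model, the equations $x_i^Tu=\sigma_i$, $i\in U$, are linearly independent. They have a solution with $|x_i^Tu|<1$ for $i\notin U$. Both properties survive small perturbations of the columns, simultaneously for the finitely many exposed models.

Replace each $x_i$ by an independent uniform point of a small spherical cap around it. Almost surely, any $n$ or fewer columns are independent. Any $n$ equations $x_i^Tu=\pm1$ then determine $u$, and almost surely no further column satisfies such an equation. Lemma 2.1 completes the proof. ∎

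## 3. Bounding the size of accessible supports

The argument of this section is that of [17], applied to two different events.

**Lemma 3.1.** *If $p\ge n$, a design has at most $2(16ep/n)^{n/2}$ accessible models.*

*Proof.* By Lemma 2.1, $\mathcal{CH}(X)$ is simplicial, and the accessible models correspond to its proper faces, including the empty face. By the upper bound theorem [13], a $d$-polytope with $v$ vertices has at most $2\binom v{\lfloor d/2\rfloor}$ facets. Here $d\le n$ and $v\le2p$, and each facet has at most $2^n$ faces. Finally, $\binom{2p}{\lfloor n/2\rfloor}\le(4ep/n)^{n/2}$. ∎

**Theorem 3.1 (Limits for Every Design).** *Let $p\ge2n$ and fix any design.*

(a) *If $n/2+2n/L\le k\le p$, the proportion of supports of size $k$ that are accessible is at most $2e^{-n/10}$.*

(b) *If $k\le n$, all but a proportion $2e^{-n/2}$ of the signed models of size $k$ satisfy*
$$\operatorname{dist}(S)\ge k-\frac n2-\frac{3n}L.$$

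*Proof.* No model with more than $n$ variables is accessible. For $k\le n$ we have $\binom pk\ge e^{kL}$, so the proportion in (a) is at most
$$2(16e)^{n/2}e^{-(k-n/2)L}\le2(16e)^{n/2}e^{-2n}\le2e^{-n/10}.$$

For (b), put $a=\lceil n/2+3n/L\rceil$. If $T$ is accessible, then so is $S\cap T$, and $|S\triangle T|\ge k-|S\cap T|$. A model violating the inequality therefore has an accessible submodel of size $a$, which requires $a\le k$. By a union bound, the proportion of such models is at most
$$\binom ka\frac{2(16ep/n)^{n/2}}{2^a\binom pa}\le2(32e)^{n/2}e^{-3n}\le2e^{-n/2}.\qquad∎$$

## 4. Constructing the design

A nonnegative polynomial with double zeros exposes a model with positive signs, at a cost of two dimensions per variable. To do better, we cut the variables into blocks, give each block two dimensions of its own, and let the blocks share the rest. A block containing just one variable of the support can then give that variable either sign at no cost. A block containing none wastes its two dimensions.

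The free signs serve two purposes. They satisfy random linear equations, which remove the wasted dimensions. They also act as coordinates of a dual vector for $j$ extra variables, which then cost fewer than two dimensions each. Order $n$ free signs suffice for $j$ of order $n/L$.

The first lemma lets the blocks share dimensions. It is a variant of the polynomial construction of Matschke, Pfeifle and Pilaud [12, Theorem 2.6].

**Lemma 4.1 (A Shared Polynomial).** *Let $P_1,\dots,P_a$ be nonempty finite sets with $k$ points in total, contained in pairwise disjoint compact intervals $I_1,\dots,I_a$ of positive length. There are a polynomial $Q$ of degree $2(k-a)+2$ and affine functions $\phi_l$ such that $Q+\phi_l$ vanishes on $P_l$ and is positive on $I_l\setminus P_l$.*

*Proof.* Take $Q$ in the span of $x^2,\dots,x^{2(k-a)+2}$, and require $Q+\phi_l$ and its derivative to vanish on $P_l$. These are $2k$ homogeneous equations in $2k+1$ unknowns, so there is a nonzero solution. It has $Q\ne0$, because an affine function with a double zero vanishes identically. Normalize $Q$ to have positive leading coefficient.

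Count zeros with multiplicity. By Rolle's theorem, $Q''$ has at least $2|P_l|-2$ zeros in the convex hull of $P_l$. These numbers sum to $2(k-a)$, so they account for all zeros of $Q''$, and $Q$ has the stated degree. An additional zero of $Q+\phi_l$ in $I_l$ would give an additional zero of $Q''$. Hence $Q+\phi_l$ has only the prescribed double zeros in $I_l$, and has constant sign elsewhere in $I_l$.

At $\max P_l$, the polynomial $Q''$ is nonzero and has an even number of zeros to its right. It is therefore positive there, so the constant sign is positive. ∎

We use three standard facts. A *Gaussian matrix* has independent $N(0,1)$ entries. We write $\gamma_V$ for standard Gaussian measure on a Euclidean space $V$, and $\gamma_r$ when $V=\mathbb R^r$.

* **(G1)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. An $a\times b$ Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. See [9].
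* **(G2)** Let $\Gamma$ be an $a\times b$ Gaussian matrix and $U$ a closed set of unit vectors in $\mathbb R^b$. Put $\omega(U)=\mathbb E\max_{u\in U}\langle g,u\rangle$, with $g$ standard Gaussian. Then $\min_{u\in U}\|\Gamma u\|\ge\sqrt{a-1}-\omega(U)-t$ with probability at least $1-e^{-t^2/2}$. This is Gordon's theorem [8].
* **(G3)** If $K\subset\mathbb R^r$ is convex and symmetric about $0$, then $\gamma_r(K+x)\le\gamma_r(K)$ for every $x$ [1]. Also, $\gamma_V(K\cap V)\ge\gamma_r(K)$ for every subspace $V$, since the measures of the parallel sections form an even log-concave function [14].

In this section, *with high probability* means with probability $1-o(1)$ as $N\to\infty$, uniformly in the other parameters.

The next lemma chooses the free signs. Its proof combines an iteration like that of [11], Gaussian conditioning as in [4], a second moment argument of the kind used for the symmetric perceptron [2], and amplification by concentration as in [7].

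**Lemma 4.2 (Reaching a Convex Set with Signs).** *Let $G$ be an $r\times N$ Gaussian matrix with $r\le N/100$. Fix $y\in\mathbb R^r$ with $\|y\|\le\sqrt N/8$, and a compact convex set $K=-K$ with $\gamma_r(K)\ge e^{-N/32}$. With high probability, there is $s\in\{\pm1\}^N$ such that $Gs/\sqrt N-y$ lies within distance $\log N$ of $2K$.*

*Proof.* We first find a fractional solution. With high probability,
$$\|G\|\le2\sqrt N,\qquad \|G^T\eta\|_1\ge\tfrac N2\|\eta\|\quad\text{for all }\eta. \tag{4.1}$$
The first bound follows from (G1). For the second, symmetrization and contraction [9] give
$$\mathbb E\min_{\|\eta\|=1}\|G^T\eta\|_1\ge N\sqrt{2/\pi}-2\sqrt{rN}>0.59N,$$
and the minimum is a $\sqrt N$-Lipschitz function of $G$.

Let $\ell=\lceil16\log N\rceil$ and $y_0=y$. With $\operatorname{sgn}0=1$, define for $1\le t\le\ell$
$$s_t=\operatorname{sgn}(G^Ty_{t-1}),\qquad \alpha_t=\frac{\|y_{t-1}\|}{8\sqrt N},\qquad y_t=y_{t-1}-\alpha_t\frac{Gs_t}{\sqrt N}.$$
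Under (4.1), $\|y_t\|^2\le(1-\frac18+\frac1{16})\|y_{t-1}\|^2$, so $\|y_t\|\le(31/32)^t\|y\|$. Thus $x=\sum_t\alpha_ts_t$ satisfies
$$\|x\|_\infty\le\tfrac12,\qquad \|Gx/\sqrt N-y\|=\|y_\ell\|\le1. \tag{4.2}$$

Next we isolate the randomness not yet used. Let $\mathcal F$ be generated by the products $G^Ty_{t-1}$ and $Gs_t$ for $t\le\ell$. Let $P$ and $P'$ be the orthogonal projections onto the spans of $y_0,\dots,y_{\ell-1}$ and of $s_1,\dots,s_\ell$, respectively. Each product reveals linear functionals of $G$ that are determined by the earlier products. By induction, given $\mathcal F$, the unrevealed component $(I-P)G(I-P')$ is standard Gaussian in its subspace of matrices.

Let $G'$ be an independent copy of $G$, and put
$$H=(I-P)\big(G(I-P')+G'P'\big).$$
Given $\mathcal F$, this is a Gaussian map from $\mathbb R^N$ to $V=\ker P$. Moreover,
$$G-H=PG+(I-P)(G-G')P'. \tag{4.3}$$

Now we round $x$. Condition on $\mathcal F$, and assume that (4.2) holds and $\|PG\|\le2\sqrt N$. This event belongs to $\mathcal F$ and has high probability. Let $\nu$ be the law of $v=s-x$, where $s$ has independent $\pm1$ coordinates and mean $x$. Always $\sqrt N/2\le\|v\|\le3\sqrt N/2$. Call $v$ *good* if
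$$\|P'v\|^2+\|PGv\|^2/N\le10\ell.$$
The left side has $\nu$-mean at most $5\ell$, so the good vectors have mass at least $1/2$.

Put $\gamma=\gamma_V(K\cap V)$, so that $\gamma\ge e^{-N/32}$ by (G3). Define
$$Z=\nu\{v:\ v\text{ is good and }Hv/\|v\|\in K\}.$$
Averaging over $H$ gives $\mathbb EZ\ge\gamma/2$.

Let $\zeta$ be the cosine of the angle between independent samples $v,v'$ from $\nu$. Hoeffding's inequality, applied given $v'$, yields $\Pr(|\zeta|>t)\le2e^{-Nt^2/8}$. Consequently,
$$\mathbb Ee^{r\zeta^2}\le1+\frac{2r}{N/8-r}\le2,\qquad \Pr(|\zeta|>\tfrac12)\le2\gamma.$$
For fixed $v,v'$, the pair $(Hv/\|v\|,Hv'/\|v'\|)$ is distributed as $(g,\zeta g+\sqrt{1-\zeta^2}\,g')$, with $g,g'$ independent standard Gaussians in $V$. If $|\zeta|\le1/2$, then (G3) bounds the probability that both lie in $K$ by
$$\gamma\,\gamma_V\big((1-\zeta^2)^{-1/2}(K\cap V)\big)\le\gamma^2(1-\zeta^2)^{-r/2}\le\gamma^2e^{r\zeta^2}.$$
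Otherwise we bound it by $\gamma$. Hence $\mathbb EZ^2\le4\gamma^2$, and $\Pr(Z>0)\ge1/16$.

Suppose that $Z>0$ and $\|G-G'\|\le4\sqrt N$. Then some good $v$ has $Hv/\sqrt N\in2K$, and (4.3) gives $\|(G-H)v\|/\sqrt N\le5\sqrt{10\ell}$. Let $\Delta(G)$ be the least distance from $Gs/\sqrt N-y$ to $2K$ over all sign vectors $s$. Using (4.2), we have shown that, unconditionally,
$$\Pr\big(\Delta(G)\le1+5\sqrt{10\ell}\big)\ge\tfrac1{16}-o(1).$$
The function $\Delta$ is $1$-Lipschitz. By (G1), its mean is $O(\sqrt{\log N})$, and $\Delta(G)\le\log N$ with high probability. ∎

We now describe the models to be exposed. Split the variables into $m$ blocks of size $B$, indexed by pairs $(l,t)$ with $l\le m$ and $t\le B$, and a set $J$ of *extra* variables. A *plan* specifies a subset $I\subset J$ with signs $\sigma\in\{\pm1\}^I$, and gives each block one of four types:

* *empty*, with no variable chosen;
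* *positive*, with a nonempty set of variables chosen, all with sign $+$;
* *negative*, with one variable chosen, with sign $-$;
* *undecided*, with two candidates $t^+$ and $t^-$, which may coincide.

A *completion* of the plan is a signed model obtained by making each undecided block either positive with the single variable $t^+$, or negative with the variable $t^-$. All completions have the same size.

**Theorem 4.1 (Exposing a Completion).** *There is an absolute constant $0<\varepsilon<10^{-3}$ with the following property. Let $N,d,j,k_0$ be positive integers, with $j$ divisible by $100$, such that*
$$N^{7/9}\le j\le d\le\varepsilon N,\qquad j\le|J|,\qquad j\log\frac{e|J|}j\le\varepsilon N,\qquad 2N\le m\le\frac{k_0}2. \tag{4.4}$$
*Call a plan regular if*

1. *it has at least $2N$ undecided blocks and at most $N$ negative blocks;*
2. *it has between $d$ and $d+j/100$ empty blocks;*
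3. *its completions have at most $k_0$ variables in the blocks, and $|I|=j$.*

*There is a random subspace $\mathcal W$, almost surely of dimension at most $2k_0+1.77j+4$, such that each fixed regular plan has, with high probability, a completion exposed by $\mathcal W$.*

*Proof.* Set
$$\theta_t=\frac{\pi t}{4B},\qquad v_t=(\cos\theta_t,\sin\theta_t),\qquad \xi_{l,t}=2l+\tan\theta_t,$$
$$a=2d-\frac j4,\qquad D=2+2\Big(k_0-m+d+\frac j{100}\Big),\qquad \tau=10\sqrt{\log\frac{e|J|}j},\qquad h=101\tau.$$
Take independent Gaussian matrices $A,\Phi,\Psi$ of sizes $a\times2m$, $|J|\times2m$ and $|J|\times(3j/2)$. Let $\mathcal W$ consist of the vectors
$$\begin{aligned}
f_{l,t}&=\mu-2\langle w_l,v_t\rangle-2\cos\theta_t\;Q(\xi_{l,t}),\\
f_J&=h^{-1}\big(\Phi w/\sqrt N+\Psi z\big).
\end{aligned}\tag{4.5}$$
Here $\mu\in\mathbb R$, $z\in\mathbb R^{3j/2}$, $Q$ is a polynomial of degree at most $D$, and $w=(w_1,\dots,w_m)\in(\mathbb R^2)^m$ satisfies $Aw=0$. Almost surely,
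$$\dim\mathcal W\le1+\tfrac32j+(D+1)+(2m-a)=2k_0+1.77j+4.$$

Fix a regular plan. Let $E$ be the $2d$ coordinates of $w$ belonging to $d$ of the empty blocks. Let $M$ consist of $A$ stacked above $\Phi_I$, the rows of $\Phi$ indexed by $I$. It has $r=a+j\le3d$ rows. Subscripts on $A$ and $M$ select columns. By (G1), $\|M_E\|\le\sqrt N$ with high probability.

*Step 1: choosing the completion.* Arrange $2N$ undecided blocks in $N$ pairs, and make the other undecided blocks positive. For the $i$th pair, define unit vectors $u_i,u_i'\in\mathbb R^{2m}$. Each is supported on one block of the pair, where it equals $v_{t^-}$ for that block's negative candidate.

Define $w^0$ to be $0$ on positive blocks, $v_t$ on a negative block with variable $t$, and $(\frac12,0)$ on empty blocks. On the $i$th pair, let it equal $(u_i+u_i')/2$. Then $\|w^0\|^2\le2N$. Each $s\in\{\pm1\}^N$ gives a vector
$$w^s=w^0+\tfrac12\sum_{i=1}^Ns_i(u_i-u_i').$$
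This vector describes a completion in which exactly one block of each pair is negative.

The vectors $(u_i-u_i')/\sqrt2$ are orthonormal, and are orthogonal to $w^0$ and to $\mathbb R^E$. Their images under $M$ therefore form an $r\times N$ Gaussian matrix $G$, independent of $(Mw^0,M_E)$. Put
$$y=\sqrt2\big((0,h\sigma)-Mw^0/\sqrt N\big),$$
so that
$$Mw^s/\sqrt N-(0,h\sigma)=\big(Gs/\sqrt N-y\big)/\sqrt2. \tag{4.6}$$
With high probability, $\|y\|\le\sqrt2(h\sqrt j+2\sqrt r)$. By (4.4), this is at most $\sqrt N/8$ if $\varepsilon$ is small.

Choose $E'\subset E$ of size $a$, and define the parallelepiped
$$K=\Big\{\frac{M_{E'}x}{30\sqrt N}+(0,x'):\ x\in[-1,1]^{E'},\ x'\in[-1,1]^I\Big\}.$$
It lies in the ball of radius $2\sqrt r$ and has volume $2^r(30\sqrt N)^{-a}|\det A_{E'}|$.

The absolute determinant is distributed as a product of independent chi variables $\chi_1\cdots\chi_a$, and $\mathbb E\chi_i^{-1/2}\le Ci^{-1/4}$ for an absolute constant $C$. Markov's inequality gives $|\det A_{E'}|\ge(c'\sqrt a)^a$ with probability at least $1-2^{-a}$. Since $r\le2a$, it follows that
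$$\gamma_r(K)\ge(2\pi)^{-r/2}e^{-2r}\operatorname{vol}(K)\ge\big(c''\sqrt{a/N}\big)^a\ge e^{-N/32}.$$
Here $c',c''>0$ are absolute constants. The last inequality holds for small $\varepsilon$, because $a/N\le2\varepsilon$ and $x\log(1/x)\to0$ as $x\to0$.

Apply Lemma 4.2 conditionally on $(Mw^0,M_E)$, and let $S$ be the completion described by the resulting $s$. By (4.6), we can change each coordinate of $w^s$ in $E'$ by at most $\sqrt2/30$ to obtain a vector $\tilde w$ with
$$\|A\tilde w\|\le\sqrt N\log N,\qquad \|\Phi_I\tilde w/\sqrt N-h\sigma\|\le\sqrt{2j}+\log N. \tag{4.7}$$

*Step 2: solving $Aw=0$ exactly.* We have $\sqrt{2d-1}-\sqrt a\ge(j/4-1)/(2\sqrt{2d})$, and $j/\sqrt N\to\infty$. Thus (G2) gives, with high probability,
$$\|A_E^T\eta\|\ge\frac j{\sqrt N}\|\eta\|\qquad\text{for all }\eta.$$
The range of $A_E^T$ is distributed as the kernel of a $(j/4)\times2d$ Gaussian matrix. The unit vectors of $\mathbb R^E$ with $\ell_1$ norm at most $\frac1{10}\sqrt{j/\log N}$ form a set with
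$$\omega\le\tfrac1{10}\sqrt{j/\log N}\,\sqrt{2\log(4d)}\le\sqrt j/7.$$
By (G2), the range misses this set with high probability. Therefore
$$\|A_E^T\eta\|_1\ge\frac{j^{3/2}}{10\sqrt{N\log N}}\|\eta\|\qquad\text{for all }\eta.$$
The left side is the support function of $A_E[-1,1]^E$, so this set contains the ball of radius $j^{3/2}/(10\sqrt{N\log N})$. In particular, $A_E$ is onto. By (4.7), there is $x$ supported on $E$ with $Ax=-A\tilde w$ and
$$\|x\|_\infty\le10N(\log N)^{3/2}j^{-3/2}=o\big(\sqrt{j/N}\big),$$
where we used $j\ge N^{7/9}$. Also, $\|\Phi_Ix\|/\sqrt N\le\|x\|=o(\sqrt j)$.

For large $N$, the vector $w=\tilde w+x$ therefore satisfies
$$Aw=0,\qquad \|\Phi_Iw/\sqrt N-h\sigma\|\le2\sqrt j,\qquad \|w\|^2\le4N. \tag{4.8}$$
It equals $w^s$ on nonempty blocks, and $\|w_l-(\frac12,0)\|_\infty\le\frac1{10}$ on empty blocks. All choices so far can be made as measurable functions of $M$.

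*Step 3: fitting the extra variables.* We use (G2) in the manner of [15]. Put $g=\Phi w/\sqrt N$. Given $M$, the coordinates of $g_{J\setminus I}$ are independent centered normals with variance at most $4$. For a standard normal $Y$,
$$|J|\,\mathbb E(2|Y|-\tau)_+^2\le4|J|e^{-\tau^2/8}\le10^{-4}j. \tag{4.9}$$
So by (G1), with high probability,
$$\sum_{i\in J\setminus I}(|g_i|-\tau)_+^2\le j. \tag{4.10}$$

Let $U$ be the set of unit vectors $\eta\in\mathbb R^J$ with $\|\eta_{J\setminus I}\|_1\le\sqrt j/(33\tau)$. Split a standard Gaussian vector into its part on $I$, its part off $I$ clipped at $\pm\tau$, and the remainder. With (4.9), this gives
$$\omega(U)\le\big(1+\tfrac1{33}+\tfrac1{100}\big)\sqrt j<1.05\sqrt j.$$
The matrix $\Psi^T$ has $3j/2$ rows, so by (G2) its kernel misses $U$ with high probability. Since $U$ contains all unit vectors supported on $I$, the map $z\mapsto(\Psi z)_I$ is then onto.

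We claim that some $g+\Psi z$ equals $h\sigma$ on $I$ and is at most $100\tau$ in absolute value off $I$. Otherwise, separating this compact convex target from the affine subspace gives a unit vector $\eta\in\ker\Psi^T$ with
$$\langle\eta,g\rangle>h\langle\eta_I,\sigma\rangle+100\tau\|\eta_{J\setminus I}\|_1.$$
But (4.8) and (4.10) give
$$\langle\eta,g\rangle\le h\langle\eta_I,\sigma\rangle+3\sqrt j+\tau\|\eta_{J\setminus I}\|_1.$$
Together these force $\eta\in U$, a contradiction.

Use this $z$ and the vector $w$ in (4.5), with $\mu=1$ and $Q=0$. The resulting $f\in\mathcal W$ has the following values, where the block types are those of the completion $S$.

* It equals $\sigma$ on $I$ and lies in $(-1,1)$ on $J\setminus I$.
* On an empty block it lies in $(-1,1)$, because $0<\langle w_l,v_t\rangle<1$.
* On a negative block with variable $t$, its value at $t'$ is $1-2\cos(\theta_t-\theta_{t'})$. This is $-1$ for $t'=t$ and lies in $(-1,1)$ otherwise.
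* On a positive block it is identically $1$.

*Step 4: breaking the ties on positive blocks.* When $\mu=0$, the first line of (4.5) reads
$$f_{l,t}=-2\cos\theta_t\,(Q+\phi_l)(\xi_{l,t}),\qquad \phi_l(\xi)=w_{l,1}+w_{l,2}(\xi-2l).$$
Within $\mathcal W$, we may freely prescribe $Q$, the affine functions $\phi_l$ on nonempty blocks, and the values on $I$. Indeed, the coordinates in $E$ can then be chosen to give $Aw=0$, and $z$ can be chosen to give the values on $I$.

The model $S$ has at most $k_0$ variables in the blocks, and at least $m-d-j/100$ nonempty blocks. Apply Lemma 4.1 to the points $\xi_{l,t}$ of these variables, in the intervals $[2l,2l+1]$. The polynomial it provides has degree at most $D$. We obtain $f'\in\mathcal W$ that vanishes on the support of $S$ and is negative at every other variable of a nonempty block. For small $\alpha>0$, the vector $f+\alpha f'$ equals the signs of $S$ on its support and lies in $(-1,1)$ elsewhere.

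Finally, $D\ge k_0$ because $k_0\ge2m$. Lagrange interpolation and the same freedom of prescription show that $\mathcal W$ takes arbitrary values on the support of $S$. Thus $\mathcal W$ exposes $S$. ∎

## 5. Accessibility beyond half the sample size

It remains to choose the blocks so that a random model gives a regular plan.

**Theorem 5.1 (Designs Matching the Counting Bounds).** *There are absolute constants $c>0$ and $\kappa_0<1$ such that the following hold as $n\to\infty$, uniformly for $2n\le p\le\exp(n^{1/5})$ and for $k$ in the stated ranges.*

(a) *There is a design with unit columns for which, for every $k\le n/2+cn/L$, a proportion $1-o(1)$ of the supports of size $k$ are accessible.*

(b) *There is a design with unit columns for which, for every $\kappa_0n\le k\le n$, a proportion $1-o(1)$ of the signed models $S$ of size $k$ have an accessible submodel of size at least $n/2+cn/L$. For these models,*
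$$\operatorname{dist}(S)\le k-\frac n2-\frac{cn}L.$$

*Proof.* With $\varepsilon$ from Theorem 4.1, set
$$b=\frac{13}\varepsilon,\qquad \delta=\frac{e^{-2b-2}}{3b},\qquad c=\frac\delta{1000},\qquad \kappa_0=1-\frac\delta2,$$
$$j=100\lfloor cn/L\rfloor,\qquad k_0=\lfloor n/2\rfloor-0.9j.$$
For large $n$, we have $cn^{4/5}\le j\le\delta n/6$ and $0.07j\ge cn/L$. Moreover,
$$2k_0+1.77j+4\le n-1. \tag{5.1}$$

Define $q$ by $qp=n/2+0.08j$ in part (a), and by $qp=(1-\delta)n$ in part (b). In both cases $n/2\le qp\le n$, so $q\le1/2$. Form a random set $R$ by including each variable independently with probability $q$. In part (b), give its members independent uniform signs. Take
$$B=\lceil b/q\rceil,\qquad m=\Big\lfloor\frac{p-0.99j/q}B\Big\rfloor,$$
and let $J$ consist of the $p-mB$ remaining variables. For large $n$,
$$\frac n{3b}\le m\le\frac nb,\qquad q|J|=0.99j+O(1),\qquad j\le|J|\le\frac{2jp}n.$$

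We assign types to the blocks according to $R$. Let $\pi_0,\pi_-,\pi_u$ be the probabilities that a block is empty, negative or undecided. In both parts, a block is empty if it misses $R$. Thus $\pi_0=(1-q)^B\ge e^{-2b-2}$, and $m\pi_0\ge\delta n$.

In part (a), a block with exactly one member of $R$ is undecided, with both candidates equal to that member. A block with more members is positive and keeps them all. Then $\pi_-=0$ and $\pi_u=qB(1-q)^{B-1}\ge b\pi_0$.

In part (b), a nonempty block with only negative members is negative and keeps one of them. A block with exactly one positive member and at least one negative member is undecided, with one candidate of each sign. Every other nonempty block is positive and keeps its positive members. Put $\alpha=(1-q/2)^B$. Since $1-q\le(1-q/2)^2$ and $(1-q/2)^{B-1}\le1/2$,
$$\pi_0\le\pi_-=\alpha-\pi_0\le\alpha,\qquad \pi_u=\frac{qB}2\Big[(1-q/2)^{B-1}-(1-q)^{B-1}\Big]\ge\frac{b\alpha}4.$$

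In both parts, therefore, $\pi_u\ge(b/4)\max(\pi_0,\pi_-)$. Set
$$N=\lfloor m\pi_u/3\rfloor,\qquad d=\lfloor m\pi_0-j/200\rfloor.$$
For large $n$,
$$\frac{\delta n}2\le d\le m\max(\pi_0,\pi_-)\le\varepsilon N,\qquad j\log\frac{e|J|}j\le4jL\le0.4\,\delta n.$$
With the bounds on $j$, $m$ and $|J|$, this verifies (4.4) and shows that $N\to\infty$.

Consider the numbers of blocks of each type, the number of block variables in a completion, $|R|$, and $|R\cap J|$. Each is a sum of independent terms with total variance $O(n)$. By Chebyshev's inequality, all are within $n^{2/3}=o(j)$ of their means with probability $1-o(1)$. We work on this event.

Conditions 1 and 2 of regularity then hold, and $0.98j\le|R\cap J|\le j$. Let $I$ be $R\cap J$, padded with arbitrary extra variables to size $j$. Give these variables the signs of $R$ where those are defined, and the sign $+$ elsewhere.

In part (a), the number of block variables has mean $n/2-0.91j+O(1)$, so it is at most $k_0$. The plan is regular, and the support of every completion contains $R$.

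In part (b), the number of block variables is the number of positive members of $R$ in the blocks plus the number of negative blocks. Its mean is
$$\tfrac12(qp-q|J|)+m\pi_-\ge\tfrac12(1-\delta)n-j+\delta n\ge\frac n2,$$
so it is at least $k_0$. Delete variables from positive blocks, without emptying any, until it equals $k_0$. This is possible because $k_0\ge m$. The plan is now regular. Every completion, with its padding removed, is a submodel of $R$ of size at least $k_0+0.98j\ge n/2+0.07j$.

Draw $\mathcal W$ from Theorem 4.1, independently of $R$. With joint probability $1-o(1)$, the plan is regular and has an exposed completion. By averaging, we can fix a realization of $\mathcal W$ that satisfies the dimension bound and for which this holds with probability $1-o(1)$ over $R$. By (5.1), Lemma 2.2 turns it into a design with unit columns.

In part (a), with probability $1-o(1)$, the set $R$ is an accessible support of size at least $n/2+0.07j$. Given $|R|\ge k$, a uniform $k$-subset of $R$ is a uniform support of size $k$. Subsets of accessible supports are accessible, which proves (a).

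In part (b), we have $|R|\le\kappa_0n\le k$ with probability $1-o(1)$. Given $|R|\le k$, adding uniformly chosen variables with independent uniform signs turns $R$ into a uniform signed model of size $k$. This model contains every submodel of $R$, which proves (b). ∎

We can now return to the setting of [17, Theorem 4.1]. Call a random design *symmetric* if its law is unchanged by permuting the columns and changing their signs. This invariance is the consequence of iid symmetric entries that the counting proof in [17] uses.

**Corollary 5.1.** *Suppose $p/n\to\rho>2$, and let $U_n$ be a fixed support with $|U_n|/n\to\kappa>1/2$.*

(a) *If $\rho>\exp\big(2/(\kappa-\frac12)\big)$, then $\Pr(U_n\text{ is accessible})\to0$ for every sequence of symmetric designs.*

(b) *If $\rho<\exp\big(c/(\kappa-\frac12)\big)$, then $\Pr(U_n\text{ is accessible})\to1$ for some sequence of symmetric designs.*

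*Proof.* For a symmetric design, this probability is the expected proportion of accessible supports of size $|U_n|$. Part (a) follows from Theorem 3.1(a). For (b), apply a uniformly random signed permutation to the columns of the design in Theorem 5.1(a). ∎

*Remark.* The constants $c$ and $1-\kappa_0$ given by the proof are extremely small, so Corollary 5.1(b) concerns $\kappa$ close to $1/2$. Nothing in Theorem 5.1 is asserted for designs with iid entries. The theorem also says only that a suitable response exists. It does not say that the lasso is likely to find the true support from data, and in part (a) the signs cannot be prescribed.

## 6. Discussion

For $2n\le p\le\exp(n^{1/5})$, face counting gives the correct threshold for typical supports under the best design, including the order of its excess over $n/2$. For $\kappa_0n\le k\le n$, it also gives the correct distance from a typical signed model to the accessible ones. In that range, and for large $p/n$, the radius $\epsilon n/\log n$ of [17] can be raised to $k-n/2-3n/L$. No statement valid for all designs can raise it beyond $k-n/2-cn/L$.

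The closest earlier construction known to us is the cyclic polytope, obtained from a Vandermonde design with all signs positive. A set of $k$ vertices spans a proper face of a cyclic polytope exactly when $k$ plus its number of interior runs of odd length is at most the dimension [18]. For a random set of density $q$, this sum is asymptotic to $2k/(1+q)$. When $p/n\to\rho$, the resulting threshold is $\kappa=\frac12+\frac1{4\rho-2}$. Theorem 5.1(a) raises the excess over $1/2$ from order $1/\rho$ to the optimal order $1/\log\rho$. The cyclic design also retains the positive half of a typical signed model, giving distance about $k/2$. This matches $k-n/2$ to first order only when $k\sim n$.

Other work on centrally symmetric polytopes concerns smaller models. Linial and Novik [10] showed that, for $p\ge2n$, the largest size at which *every* signed model can be accessible has order $n/L$, up to an additive constant. Donoho and Tanner [5] showed that for Gaussian designs the threshold for typical signed models is asymptotic to $n/(2L)$ when $p/n$ is large. Barvinok, Lee and Novik [3] constructed centrally symmetric polytopes with many faces of a fixed size. Later work on lasso accessibility [6, 16] characterizes the accessible models of a given design, whereas we optimize over designs.

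Several questions remain open here. We do not know the best constant in the second-order term, or the smallest possible $\kappa_0$. We do not know whether Theorem 5.1 extends to $p$ exponential in $n$. Nor do we know whether, for each fixed $\rho$, some design makes *every* support of size $\kappa n$ accessible for some $\kappa>1/2$.
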